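# The Minimax Noise Sensitivity of the Best Random Sensing Matrix with k + d Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract—** A $k$-sparse vector of length $n$ is to be estimated from $m=k+d$ nonadaptive linear measurements in white Gaussian noise. Reeves and Donoho showed that an i.i.d. Gaussian matrix has finite minimax noise sensitivity once $d\ge3$. For fixed $d$ and $k$ proportional to $n$, their bound is exponential in $n$. We determine how far it can be improved when the distribution of the matrix is optimized together with the estimator, under an average power constraint.

For every fixed $d\ge2$ and $n^{2/(d+2)}\le k\le n/2$, the optimal noise sensitivity in mean-squared error is $\exp(\Theta(n^{2/(d+2)}))$. The lower bound holds for every power-constrained random matrix. It is attained by a Gaussian matrix with randomly attenuated columns and a penalized maximum likelihood estimator. Both bounds are non-asymptotic and extend to smaller $k$.

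## I. INTRODUCTION

Suppose that a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries is observed through
$$y=Ax+w,\tag{1}$$
where $A$ is a known random $m\times n$ matrix and $w\sim N(0,\sigma^2I)$. The noise sensitivity of an estimator is its worst-case ratio of mean-squared error (MSE) to $\sigma^2$ [2]. We call $d=m-k$ the number of *spare measurements*.

Reeves and Donoho [1] proved that, for Gaussian $A$, the minimax noise sensitivity is infinite when $d\le1$ and finite when $d\ge3$. For fixed $d\ge3$ and $k\le n/2$, their upper bound has the form $\exp(O(k\log(n/k)))$. It leaves open whether this large constant is due to the estimator, to the matrix, or to sparse recovery itself.

We answer this question up to constant factors in the exponent. A better estimator does not change the order of the exponent. A better matrix does: it has the effect of replacing the dimension $n$ by $n^{2/(d+2)}$. No random matrix with the same power improves on that order. Table I gives the first cases.

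| Spare measurements $d$ | Gaussian matrix | Best random matrix |
|---|---|---|
| 2 | at least $n$ | $n^{1/2}$ |
| 3 | $n$ | $n^{2/5}$ |
| 4 | $n$ | $n^{1/3}$ |

*Table I. Order of the logarithm of the minimax noise sensitivity for $k=\lfloor\varepsilon n\rfloor$, with $\varepsilon\in(0,1/2]$ fixed.*

The exponent has an informal explanation. Multiply the columns by random gains whose logarithms spread over an interval of length $L$. This costs a factor $e^{2L}$ in MSE, but it tends to put the nonzero entries on different scales, where they are easier to locate. With probability about $L^{-j}$, however, a given set of $j$ entries lands on a common scale, and the squared error can then grow by $\binom nj^{2/d}$. The product of these two factors is $e^{O(L)}$ for all $j$ only when $L$ is at least of order $n^{2/(d+2)}$. Our lower bound finds the same rare event in an arbitrary matrix.

### A. Problem Formulation

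An *ensemble* is a distribution of $A$, independent of $w$, with $\mathbb E\|A\|_F^2\le n$. The Gaussian ensemble has i.i.d. $N(0,1/m)$ entries, the normalization under which the bounds of [1] are derived. For an estimator $g$, let
$$\mathrm{mse}(x,g,\sigma^2)=\tfrac1n\,\mathbb E\|g(A,Ax+w)-x\|^2,$$
with the expectation over $A$ and $w$. We study
$$M^\circ_n(m,k)=\inf_{\text{ensembles}}\ \inf_g\ \sup_{\|x\|_0\le k}\ \sup_{\sigma^2>0}\frac{\mathrm{mse}(x,g,\sigma^2)}{\sigma^2}.$$
The quantity $M_n^*(m,k)$ of [1] is the same expression with the ensemble fixed to be Gaussian. Randomness is essential: if $m<2k\le n$, every fixed matrix maps two distinct $k$-sparse vectors to the same point.

Throughout, $k\ge1$, $d\ge2$ and $m=k+d\le n$. We put
$$N=n^{2/(d+2)},\qquad J=\min\{k,N\},\qquad \Phi=J\log(eN/J).\tag{2}$$
Thus $\Phi=N$ when $k\ge N$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

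### B. Relation to Previous Work

Wu and Verdú [3] studied noise sensitivity under power-constrained linear encoding of i.i.d. signals with a known distribution. For discrete–continuous mixtures they showed that Gaussian matrices attain the optimal phase transition. Spatial coupling attains it with an efficient algorithm [7]. These results require a number of spare measurements proportional to $n$.

Reeves and Gastpar [4] bounded the signal-to-noise ratio needed for approximate support recovery. Their bounds that grow exponentially near the transition assume i.i.d. matrix entries. For arbitrary matrices, the estimation lower bounds of Candès and Davenport [5] and Verzelen [6] are at most polynomial in $n$ when $m\ge k$. For the random-matrix problem above with fixed $d$ and $k$ proportional to $n$, we know of no earlier superpolynomial lower bound covering all ensembles, and no earlier subexponential upper bound.

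Several of our tools come from earlier work. Unequal column powers are used in sparse superposition codes [8] and in compressed sensing of non-uniformly sparse signals [9]. Lemma 5 refines [1, Lemma 7], and raising a union bound to a fractional power is Gallager's method [10]. Lemma 7 is a genie argument related to that of [4]. The exchange step in Lemma 9 comes from D-optimal experimental design [11], [12].

## II. UPPER BOUNDS

Let $G$ be drawn from the Gaussian ensemble, and let $U_1,\dots,U_n$ be i.i.d. uniform on $(0,1)$ and independent of $G$. With $L=C_0d^2J$, where the absolute constant $C_0$ is fixed in Lemma 6, set
$$A=G\,\mathrm{diag}(\gamma),\qquad \gamma_i=\exp\!\big(-L(1-U_i^{1/(2d)})\big).\tag{3}$$
The power constraint holds because $\gamma_i\le1$.

For each $k$-set $T\subseteq[n]$, let $\hat z^T$ minimize $\|y-Gz'\|$ over vectors $z'$ supported on $T$, and let $r_T$ be the minimum. With weights $\omega_i=\min\{1,(J/n)U_i^{-1/4}\}$, define
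$$\hat T\in\arg\min_{|T|=k}\ r_T^{\,d}\prod_{i\in T}\frac{|\hat z_i^T|^{1/4}}{\omega_i},\qquad \hat x_i=\hat z_i^{\hat T}/\gamma_i.\tag{4}$$
Without the product, this is the maximum likelihood rule of [1]. It does not use $\sigma$. The following result is proved in Section IV.

**Theorem 1.** *Let $d\ge2$ and $k+d\le n$. For every $k$-sparse $x$ and every $\sigma^2>0$, the ensemble (3) and the estimator (4) satisfy*
$$\mathbb E\|\hat x-x\|^2\le\sigma^2\exp(Cd^2\Phi).$$
*Consequently, $\log\big(nM_n^\circ(k+d,k)\big)\le Cd^2\Phi$.*

The rule (4) uses $U$ as well as $(A,y)$. The conditional law of $U$ given $(A,y)$ depends only on $A$, so $g(A,y)=\mathbb E[\hat x\mid A,y]$ is an estimator in the sense of Section I-A. By Jensen's inequality its MSE is no larger, which gives the second assertion.

## III. LOWER BOUNDS

### A. Bounds for arbitrary ensembles

Our main lower bound is proved in Section V. It holds even if the estimator knows $\sigma$.

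**Theorem 2.** *Let $d\ge2$, $k\le n/2$ and $k+d\le n$. Then*
$$\log\big(nM_n^\circ(k+d,k)\big)\ge c\,\Phi-Cd.$$

**Corollary 3.** *(a) Fix $d\ge2$. As $n\to\infty$, uniformly over $1\le k\le n/2$,*
$$\log\big(nM_n^\circ(k+d,k)\big)=\Theta(\Phi).$$
*In particular, $M_n^\circ(k+d,k)=\exp(\Theta(n^{2/(d+2)}))$ for $n^{2/(d+2)}\le k\le n/2$.*

*(b) Let $\sqrt n\le k\le n/2$, and let $d\ge2$ depend on $n$. Then $M_n^\circ(k+d,k)\le\exp((\log n)^{O(1)})$ if and only if $d=\Omega(\log n/\log\log n)$.*

*Proof:* Since $s\log(eN/s)$ increases on $[1,N]$,
$$\Phi\ge\log(eN)\ge(\log n)/d.\tag{5}$$
Part (a) follows from (5) and Theorems 1 and 2. In (b), $\Phi=N$, and $N$ is polylogarithmic exactly when $d=\Omega(\log n/\log\log n)$. Theorem 2 gives necessity. For sufficiency, apply Theorem 1 with $\min\{d,\lceil\log n\rceil\}$ spare measurements and append zero rows. ∎

### B. Bounds for the Gaussian ensemble

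The next bound is a finite-sample counterpart of the high-SNR bounds in [4]. We include it to show that the gain in Theorem 1 requires a change of matrix. The proof is in Section V-D.

**Proposition 4.** *Under the assumptions of Theorem 2,*
$$\log\big(nM_n^*(k+d,k)\big)\ge(c/d)\,k\log(n/k)-C.$$

Together with [1, Theorem 2], this gives $\log(nM_n^*)=\Theta(k\log(n/k))$ for fixed $d\ge3$ and $k\le n/2$.

## IV. PROOF OF THEOREM 1

Rescaling $y$ multiplies all scores in (4) by the same factor, so we may take $\sigma=1$. Put $z=\mathrm{diag}(\gamma)x$, and fix a $k$-set $S$ containing the support of $x$. Then $y=Gz+w$ and
$$\|\hat x-x\|^2\le e^{2L}\|\hat z^{\hat T}-z\|^2.\tag{6}$$
We start with the distribution of a single fit, derived in Section IV-A.

**Lemma 5.** *Fix $U$ and $T$, and let $a_T=m+\|z_{T^c}\|^2$. There are independent random variables $\chi\sim\chi_d$, $W\sim\chi^2_{d+1}$, $Z\sim N(0,I_k)$ and $w'\sim N(0,(1-m/a_T)I_m)$ such that, with $v_T=a_T/W$,*
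$$\hat z_i^T=z_i+\sqrt{v_T}\,Z_i\ \ (i\in T),\qquad r_T=\sqrt{a_T/m}\,\chi,\qquad \|w\|\le\chi+\|Z\|+\|w'\|.$$

It follows that $\|\hat z^T-z\|^2\le v_TQ_T$, where $Q_T=W+\|Z\|^2\sim\chi^2_{m+1}$. Let $Q=\max_TQ_T$. Since $\mathbb E[e^{Q/4}\mid U]\le2^n2^{(m+1)/2}$, we have $\mathbb E[Q^4\mid U]\le Cn^4$.

*Step 1: Errors comparable to that of the true support.* Put $\eta=n^{-4d}$ and define
$$\mathcal E=\big\{\eta^2v_{\hat T}>1+\|\hat z^S-z\|^2\big\}.$$
By Lemma 5 with $T=S$, $\|\hat z^S-z\|^2=m\|Z\|^2/W$. This has $L^{4/3}$ norm at most $Cn^2$, because $W$ has at least three degrees of freedom. Hölder's inequality bounds the contribution of $\mathcal E^c$ to the error by $Cn^3\eta^{-2}$. On $\mathcal E$ we have $v_{\hat T}>1$, so
$$\mathbb E\|\hat z^{\hat T}-z\|^2\le Cn^{8d+3}+2\sum_{t\in\{1,2,4,\dots\}}t\,\mathbb EX_t,\tag{7}$$
where
$$X_t=\mathbb E\big[Q_{\hat T}\,\mathbf 1\{\mathcal E,\ t\le v_{\hat T}<2t\}\mid U\big].$$

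*Step 2: One competing support.* Fix $U$ and $T$. Write $v=v_T$, $\zeta_i=z_i/\sqrt v$ and $Y=1+\|Z\|+\|w'\|$. We have $r_S\le\|w\|\le Y\max\{\chi,1\}$. On $\mathcal E\cap\{\hat T=T\}$ we also have $|\hat z_i^S|\le\sqrt v(|\zeta_i|+\eta)$. On this event, comparing the scores of $T$ and $S$ gives
$$\min\{\chi,1\}^d\le\Big(\frac m{a_T}\Big)^{d/2}Y^d\prod_{i\in T}\frac{\omega_i}{|\zeta_i+Z_i|^{1/4}}\prod_{i\in S}\frac{(|\zeta_i|+\eta)^{1/4}}{\omega_i}.\tag{8}$$
The right side is independent of $\chi$. Enclosing a ball in a cube shows that $\mathbb P[\min\{\chi,1\}^d\le s]\le s$ for all $s\ge0$. Hence the right side of (8) bounds the conditional probability of (8) given $(W,Z,w')$.

Multiply this bound by $Q_T\le(1+W)Y^2$ and average over $(Z,w')$. By Cauchy–Schwarz,
$$\mathbb E_{Z,w'}\Big[Y^{d+2}\prod_{i\in T}|\zeta_i+Z_i|^{-1/4}\Big]\le n^{Cd}\prod_{i\in T}f(\zeta_i),$$
where $f(\zeta)=(\mathbb E|\zeta+Z_0|^{-1/2})^{1/2}$ with $Z_0\sim N(0,1)$.

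It remains to integrate over $v\in[t,2t)$. The density of $v$ is at most $v^{-1}W^{(d+1)/2}e^{-W/2}$, evaluated at
$$W=\frac{a_T}v=\frac mv+\sum_{i\in S\setminus T}\zeta_i^2.$$
We have $a_T^{-d/2}W^{d/2}=v^{-d/2}$. Also, by subadditivity of the square root,
$$(1+W)W^{1/2}e^{-W/2}\le CW^{1/2}e^{-W/8}e^{-W/4}\le C\beta_t\prod_{i\in S\setminus T}e^{-\zeta_i^2/4},$$
where
$$\beta_t=\sqrt{m/t}+\sum_{i\in S}\sup|\zeta_i|e^{-\zeta_i^2/8}.$$
Each supremum is over $v\in[t,2t]$ and $\gamma_i\in[e^{-L},1]$, so $\beta_t$ is deterministic.

*Step 3: Summing over supports.* Extend the sum over $k$-sets $T$ to all subsets of $[n]$. The sum then factorizes, and we obtain
$$X_t\le n^{Cd}\,t^{-d/2}\beta_t\prod_{i\in S}\psi_i\prod_{i\notin S}\big(1+f(0)\omega_i\big),\tag{9}$$
where
$$\psi_i=\sup_{t\le v\le2t}(|\zeta_i|+\eta)^{1/4}\Big(f(\zeta_i)+\frac{e^{-\zeta_i^2/4}}{\omega_i}\Big).$$
Put $p=2/d\le1$. Since $X_t\le\mathbb E[Q\mid U]\le Cn$, we have $X_t\le CnX_t^p$. Applying (9) cancels the power of $t$:
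$$tX_t\le n^C\beta_t^p\prod_{i\in S}\psi_i^p\prod_{i\notin S}(1+C\omega_i).\tag{10}$$

*Step 4: Averaging over the gains.* The $i$th factor in (10) depends only on $U_i$. The next bound, proved in Section IV-B, is the reason for the choice (3).

**Lemma 6.** *For a suitable absolute constant $C_0$, and for all $x_i\in\mathbb R$ and $t\ge1$,*
$$\mathbb E\psi_i^p\le(N/J)^2+CJ/n.$$

Either $J=k$ or $J=N$, so $(N/J)^{2k}=(N/J)^{2J}$. Moreover $\mathbb E\omega_i\le4J/(3n)$. Thus (10) gives
$$t\,\mathbb EX_t\le n^Ce^{C\Phi}\beta_t^p.$$

To sum over $t$, use $|\zeta|e^{-\zeta^2/8}\le C\min\{|\zeta|,1/|\zeta|\}$. For $x_i\ne0$, the values of $\log|\zeta_i|$ in the definition of $\beta_t$ form an interval of length $L+\frac12\log2$. This interval shifts by $\frac12\log2$ when $t$ doubles. It contains zero for $O(L+1)$ values of $t$, and the remaining terms decay geometrically. Subadditivity of $s\mapsto s^p$ now gives
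$$\sum_t\beta_t^p\le Cn(L+d).$$
Substituting into (7) and (6),
$$\mathbb E\|\hat x-x\|^2\le e^{2L}\big(Cn^{8d+3}+n^C(L+d)e^{C\Phi}\big).$$
By (5) and $J\le\Phi$, this is at most $\exp(Cd^2\Phi)$. ∎

### A. Proof of Lemma 5

Write $y=G_Tz_T+\sqrt{a_T/m}\,\xi$. Then $\xi\sim N(0,I_m)$ is independent of $G_T$. The vector $w'=w-\sqrt{m/a_T}\,\xi$ has the stated law and is independent of $(G_T,\xi)$.

Let $\chi$ be the distance from $\xi$ to the range of $G_T$, and let $\xi'=(G_T^*G_T)^{-1/2}G_T^*\xi$. Then $G_T$, $\xi'$ and $\chi$ are independent, with $\xi'\sim N(0,I_k)$ and $\chi\sim\chi_d$. Also $G_T^\dagger\xi=(G_T^*G_T)^{-1/2}\xi'$.

For a fixed unit vector $u$, the standard Wishart identity used in [1] says that $m/(u^*(G_T^*G_T)^{-1}u)\sim\chi^2_{d+1}$. Hence $W=m\|\xi'\|^2/\|G_T^\dagger\xi\|^2$ has this law and is independent of $(\xi',\chi)$.

Multiplying $G_T$ on the right by an orthogonal matrix preserves its law, rotates $G_T^\dagger\xi$, and leaves $(\chi,\|\xi'\|,W)$ unchanged. The direction of $G_T^\dagger\xi$ is therefore uniform and independent of this triple. Let $Z$ have that direction and length $\|\xi'\|$. Then $G_T^\dagger\xi=\sqrt{m/W}\,Z$ and $\|\xi\|^2=\chi^2+\|Z\|^2$, which give all the assertions. ∎

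### B. Proof of Lemma 6

We drop the index $i$. The function $f$ is bounded, and
$$f(\zeta)\le|\zeta|^{-1/4}(1+C/|\zeta|)\qquad(|\zeta|\ge1).$$
To see this, split $\mathbb E|1+Z_0/\zeta|^{-1/2}$ at $|Z_0|=|\zeta|/2$. The inner part is at most $1+C/|\zeta|$, and the outer part is at most $C|\zeta|^{1/2}e^{-\zeta^2/16}$.

Put $s=|z|/\sqrt t$. Since $\omega\le1$, these bounds give
$$\psi\le C\omega^{-1}(s+\eta)^{1/4}\ \ (s\le2),\qquad \psi\le1+\frac C{\omega s}\ \ (s\ge2).$$
Let $\kappa=p/4=1/(2d)$ and $\rho=s^\kappa/(1+s^\kappa)$. If $s\le2$, then $s^\kappa\le9\rho(1-\rho)$. If $s\ge2$, then both $1-\rho$ and $s^{-p}$ are at most $s^{-\kappa}\le4\rho(1-\rho)$. Since $\eta^\kappa=n^{-2}$, in both cases
$$\psi^p\le\rho+C_1\omega^{-p}\big(\rho(1-\rho)+n^{-2}\big),\tag{11}$$
where $C_1$ does not depend on $C_0$. Take $C_0=4C_1$, so that $\kappa^2L=C_1J$.

As a function of $U$, the quantity $s$ is proportional to $\exp(LU^\kappa)$. Therefore
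$$\mathbb E\big[\rho+C_1JU^\kappa\rho(1-\rho)\big]=\int_0^1\frac{\mathrm d}{\mathrm dU}(U\rho)\,\mathrm dU\le1.\tag{12}$$
The definition of $N$ gives $(n/N)^p=N$. Hence, when $\omega<1$,
$$\omega^{-p}=(n/J)^pU^\kappa\le(N/J)^2JU^\kappa.$$
Finally, $\mathbb P[\omega=1]\le J/n$, and $\omega^{-p}\le n$ always. Taking expectations in (11) and using (12) gives $\mathbb E\psi^p\le(N/J)^2+2C_1J/n$. ∎

## V. PROOF OF THEOREM 2

Fix an ensemble and an estimator such that, at $\sigma=1$,
$$\mathbb E\|g(A,Ax+w)-x\|^2\le R<\infty\quad\text{for every $k$-sparse }x.$$
We bound $R$ from below. Fix an integer $1\le j\le k$, and put $q=\lceil n/2\rceil$ and $D=j+d$. The proof uses three lemmas, established in Sections V-A to V-C. The first reduces the sparsity to $j$ without adding spare measurements.

**Lemma 7.** *We have $R\ge1$, and there is a $D\times q$ matrix $B=B(A)$ with the following properties.*

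*(a) $\mathbb E\|B\|_F^2\le2q$.*

*(b) $\mathbb E\,\mathrm{tr}(B_S^*B_S)^{-1}\le R$ for every $j$-set $S$.*

*(c) Let $x\in\mathbb R^q$ be a random $j$-sparse vector independent of $A$, and let $\alpha>0$. Given $A$ and $y'=Bx+w'$, with independent noise $w'\sim N(0,I_D)$, some randomized estimator satisfies $\mathbb P[\|\tilde x-x\|\ge\alpha/2]\le5R/\alpha^2$.*

We use a prior with amplitudes on $K$ scales. A *label* is a pair $\ell=(i,u)\in[q]\times\{0,\dots,K-1\}$. Its vector is $h_\ell=4^ub_i$, where $b_i$ is column $i$ of $B$. A *pattern* is a set $F$ of $j$ labels with distinct indices $i$, so there are $K^j\binom qj$ patterns. For any $j$-set $F$ of labels, let $H_F$ have columns $h_\ell$, $\ell\in F$, and let $\mathrm{vol}(F)=\det(H_F^*H_F)^{1/2}$.

Draw a uniform pattern $F$. Set $x_i=\alpha4^u\theta_i$ for $(i,u)\in F$, with the $\theta_i$ i.i.d. uniform on $[-2,-1]\cup[1,2]$, and set the other entries to zero. Any estimate at distance less than $\alpha/2$ from $x$ determines $F$. Lemma 7(c) thus gives a decoder for $F$. Its error probability $\mathrm{err}(F)$, conditional on $A$ and $F$, satisfies
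$$\mathbb E\sum_F\mathrm{err}(F)\le\frac{5R}{\alpha^2}K^j\binom qj.\tag{13}$$

The second lemma limits the number of decodable patterns whose observations lie in one ellipsoid.

**Lemma 8.** *Fix $A$, a $D\times D$ matrix $\Sigma\succeq\alpha^{-2}I$, and $V>0$. At most $C^D\alpha^d\sqrt{\det\Sigma}/V$ patterns satisfy*
$$\mathrm{err}(F)\le\tfrac14,\qquad\sum_{\ell\in F}h_\ell^*\Sigma^{-1}h_\ell\le10j,\qquad\mathrm{vol}(F)\ge V.$$

The third finds an ellipsoid that is nearly filled by each of many patterns. It assumes only a power bound and a weak bound on average conditioning.

**Lemma 9.** *Let $B$ be a fixed $D\times q$ matrix with $q\ge4D$ and $\|B\|_F^2\le8q$. Suppose that the average of $\mathrm{tr}(B_S^*B_S)^{-1}$ over $j$-sets $S$ is at most $4R$. Let $K\ge D+1+\log R$ be even. Then there are a matrix $\Sigma\succeq e^{-4K}I$ and at least $e^{-CK}\binom qj$ patterns $F$ such that*
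$$h_\ell^*\Sigma^{-1}h_\ell\le2\ \ (\ell\in F),\qquad\mathrm{vol}(F)^2\ge e^{-CKd}\det\Sigma.$$

Assume for now that $q\ge4D$. Let $K$ be the least even integer with $K\ge D+1+\log R$, and set
$$\alpha^2=e^{C_2K}K^j$$
for a large absolute constant $C_2$. The prior does not depend on the realization of $A$.

By three applications of Markov's inequality, some realization satisfies the hypotheses of Lemma 9 and has $\sum_F\mathrm{err}(F)$ at most four times the right side of (13). For this realization, at most $80e^{K-C_2K}\binom qj$ patterns have $\mathrm{err}(F)>1/4$. If $C_2$ is large enough, these are at most half of the patterns from Lemma 9, and $\Sigma\succeq\alpha^{-2}I$. Applying Lemma 8 to the others gives
$$\Big(\frac n{2j}\Big)^j\le\binom qj\le e^{CKd}\alpha^d\le e^{C'Kd}K^{jd/2}.$$
Take logarithms and use $n=N^{(d+2)/2}$:
$$\frac{d+2}2\log\frac Nj\le\log2+C'd\,\frac Kj+\frac d2\log\frac Kj.$$
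Since $K\ge j$, there is an absolute constant $C_3\ge2$ such that
$$j\log(N/j)\le C_3K\le C_3(\log R+j+d+3).\tag{14}$$

It remains to choose $j$. Put $c_0=e^{-2C_3}<1/32$. If $c_0N<1$, then $\Phi\le N$ is bounded, and the theorem follows from $R\ge1$.

Otherwise take $j=\min\{k,\lfloor c_0N\rfloor\}$. Then $j\le n/32$ and $n\ge32^{1+d/2}\ge16d$, so $q\ge4D$ as required. Because $\log(N/j)\ge2C_3$, inequality (14) yields
$$\log R\ge\frac{j\log(N/j)}{2C_3}-d-3.$$
Finally, $c_0J/2\le j\le J$ and $\log(N/j)\ge\frac12\log(eN/J)$. The first term on the right is therefore at least $c\,\Phi$. ∎

### A. Proof of Lemma 7

As in [1, Theorem 4], an $N(0,\nu I)$ prior on a $k$-set $T$ gives
$$\mathbb E\,\mathrm{tr}(\nu^{-1}I+A_T^*A_T)^{-1}\le R.$$
Letting $\nu\to\infty$ shows that $A_T$ has full column rank almost surely and that $\mathbb E\,\mathrm{tr}(A_T^*A_T)^{-1}\le R$. In particular, $R\ge1/\mathbb E\|A_i\|^2$ for every column $A_i$. The power constraint then gives $R\ge1$.

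Choose a set $S_0$ of $k-j$ indices outside $[q]$, which is possible because $k\le n/2$. Let the $D$ rows of $O$ form an orthonormal basis of the orthogonal complement of the range of $A_{S_0}$, and put $B=OA_{[q]}$. Part (a) is immediate. Part (b) holds because $(B_S^*B_S)^{-1}$ is a principal submatrix of $(A_T^*A_T)^{-1}$ for $T=S\cup S_0$.

For (c), extend $x$ by entries $x_0\sim N(0,\nu I)$ on $S_0$. Then $Oy=Bx+Ow$. The component of $y$ in the range of $A_{S_0}$ is $A_{S_0}x_0$ plus a shift that depends only on $(A,x,w)$. As $\nu\to\infty$, deleting this shift changes the joint law of $(A,x,y)$ by $o(1)$ in total variation, by dominated convergence.

The modified observation can be simulated from $(A,Oy)$. Apply $g$ to it and keep the first $q$ coordinates. Markov's inequality bounds the failure probability by $4R/\alpha^2+o(1)$, so a large $\nu$ suffices. ∎

### B. Proof of Lemma 8

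Given such a pattern, the observation is $y'=\alpha H_F\theta+w'$, and
$$\mathbb E[y'^*\Sigma^{-1}y']\le40j\alpha^2+D\alpha^2\le41D\alpha^2.$$
With probability at least $3/4$, it lies in the ellipsoid $\mathcal D=\{y:y^*\Sigma^{-1}y\le164D\alpha^2\}$. This ellipsoid has volume at most $(C\alpha)^D\sqrt{\det\Sigma}$.

The component of $y'$ in the range of $H_F$ has density at most $\alpha^{-j}/V$. The orthogonal component is an independent standard Gaussian vector. Hence the density of $y'$ is also at most $\alpha^{-j}/V$.

Let $\varphi_F(y)$ be the probability that the decoder outputs $F$ on input $y$. With probability at least $1/2$, the decoder is correct and $y'\in\mathcal D$. Therefore $\int_{\mathcal D}\varphi_F\ge\alpha^jV/2$. Summing over $F$ and using $\sum_F\varphi_F\le1$ proves the lemma. ∎

### C. Proof of Lemma 9

Let $\delta=D/q\le1/4$. For a set $\Omega$ of $q$ labels, define
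$$\Sigma(\Omega)=e^{-4K}I+\delta\sum_{\ell\in\Omega}h_\ell h_\ell^*.$$
The bound on $\|B\|_F$ shows that its largest eigenvalue is at most $1+D16^K\le e^{4K}$.

Partition the $qK$ labels greedily into sets $\Omega_1,\dots,\Omega_K$ of size $q$, where $\Omega_r$ maximizes $\det\Sigma(\Omega)$ among the labels not yet used. Write $\Sigma_r=\Sigma(\Omega_r)$.

*Step 1: Each ellipsoid contains all later vectors.* Fix $r$ and put $\tau_\ell=h_\ell^*\Sigma_r^{-1}h_\ell$. Since $\delta\sum_{\ell\in\Omega_r}\tau_\ell\le D$, some $\ell_0\in\Omega_r$ has $\tau_{\ell_0}\le1$. Exchanging $\ell_0$ for a later label $\ell$ multiplies the determinant by
$$(1+\delta\tau_\ell)(1-\delta\tau_{\ell_0})+\delta^2(h_\ell^*\Sigma_r^{-1}h_{\ell_0})^2.$$
This factor is at most one by maximality. Hence
$$h_\ell^*\Sigma_r^{-1}h_\ell\le\frac1{1-\delta}\le2\qquad(\ell\in\Omega_{r'},\ r'>r).\tag{15}$$

*Step 2: The first $K/2$ ellipsoids have $j$ axes above the regularization.* The last $K/2$ sets contain $qK/2$ labels, and so involve at least $q/2$ distinct indices. Since $j\le q/4$, a fraction at least $4^{-j}$ of all $j$-subsets of $[q]$ consist of these indices. One such subset $S$ has $\mathrm{tr}(B_S^*B_S)^{-1}\le4^{j+1}R$.

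For $r\le K/2$, inequality (15) gives $B_SB_S^*\preceq2j\Sigma_r$. With eigenvalues in decreasing order,
$$\lambda_j(\Sigma_r)\ge\frac1{2j\,4^{j+1}R}\ge2e^{-4K}.\tag{16}$$

*Step 3: Two consecutive ellipsoids have comparable size.* Let $\Pi_r=\lambda_1(\Sigma_r)\cdots\lambda_j(\Sigma_r)$. We have $\Pi_{K/2}/\Pi_1\ge e^{-8Kj}$. Also $K/2-1\ge K/4$, because $K\ge4$. Some $r<K/2$ therefore satisfies $\Pi_{r+1}\ge e^{-32j}\Pi_r$. Take $\Sigma=\Sigma_r$.

*Step 4: Counting patterns.* By the Cauchy–Binet formula, the sum of $\mathrm{vol}(F)^2$ over $j$-sets $F\subseteq\Omega_{r+1}$ is the $j$th elementary symmetric function of the eigenvalues of $\delta^{-1}(\Sigma_{r+1}-e^{-4K}I)$. By (16), this is at least $(q/2D)^j\Pi_{r+1}$. Using $\binom qj\le(eq/j)^j$ and $(j/D)^j\ge e^{-d}$, the average of $\mathrm{vol}(F)^2$ over these sets is at least $e^{-CK}\Pi_r$.

On the other hand, $\Sigma^{1/2}$ expands $j$-dimensional volumes by at most $\Pi_r^{1/2}$. Hadamard's inequality and (15) then give $\mathrm{vol}(F)^2\le2^j\Pi_r$ for each of these sets. It follows, after increasing $C$, that a fraction at least $e^{-CK}$ of them have $\mathrm{vol}(F)^2\ge e^{-CK}\Pi_r$.

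A set of positive volume has distinct indices, so it is a pattern. The bound $\det\Sigma\le e^{4Kd}\Pi_r$ completes the proof. ∎

### D. Proof of Proposition 4

For Gaussian $A$, the matrix $B$ of Lemma 7 has i.i.d. $N(0,1/m)$ entries. Use the prior above with $K=1$ and $\alpha^2=200R$, and take $\Sigma=(D/m)I$. Lemma 7(b) gives $R\ge m/D$, so $\Sigma\succeq\alpha^{-2}I$.

For each pattern, $m^j\mathrm{vol}(F)^2$ is a product of independent chi-square variables with $d+1,\dots,D$ degrees of freedom. Averaging over $A$ and a uniform pattern,
$$\mathbb E\,\mathrm{err}(F)\le\frac1{40},\qquad\mathbb E\sum_{\ell\in F}h_\ell^*\Sigma^{-1}h_\ell=j,$$
$$\mathbb E\,\mathrm{vol}(F)^{-2}=\prod_{i=d+1}^D\frac m{i-2}\le\Big(\frac{3em}D\Big)^j.$$
By Markov's inequality, for some $A$ at least $0.7\binom qj$ patterns meet the conditions of Lemma 8 with $V^2=0.1\,(D/3em)^j$. Since $D\le m$, this gives $\binom qj\le C^DR^{d/2}$, and hence
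$$\log R\ge\frac{2j}d\log\frac n{Cj}-C.$$
Take $j=\min\{k,\lfloor cn\rfloor\}$ with $c$ small. If $cn<1$, the claim already follows from $R\ge1$. ∎

## VI. DISCUSSION

For fixed $d\ge3$ and $k\le n^{2/(d+2)-\varepsilon}$, with $\varepsilon>0$ fixed, the exponent in the bound of [1] has the optimal order even among all ensembles. Once $k$ exceeds $n^{2/(d+2)}$, the order of the optimal exponent stops growing, up to $k=n/2$. The Gaussian exponent keeps growing until it is of order $n$.

Several questions remain. We have not found the constant in the exponent. Our two bounds differ by a factor of order $d^2$, and they are uninformative when $d$ is proportional to $n$. The estimator (4), like maximum likelihood, searches over all supports.

Finally, Theorem 2 concerns the MSE averaged over the matrix, which is the criterion of [1]. The patterns that force the bound make up a fraction at most $K^{-j}$ of the prior. The theorem therefore does not exclude much smaller errors on an event of high probability, and it does not cover adaptive measurements.
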